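# Deep Tree Schrödinger Bridges: Deconvolution, Hierarchical Clustering and Gaussian Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree Schrödinger bridge (TreeSB) is an entropic version of Wasserstein propagation: given probability measures on the leaves of a tree, it assigns a measure to every interior vertex. We ask what it assigns to a vertex far from all leaves. Consider a $b$-ary tree whose leaves all carry the same finite mixture of Gaussians with a common isotropic covariance. Without regularization, every vertex would carry this mixture. For generic mixtures, we find the limit of the marginal at height $k$ as the regularization $\varepsilon$ vanishes, on every scale of $k$ apart from finitely many thresholds. On the scale $1/\varepsilon$, the bridge runs the heat equation backward and stops at the mixing measure. At exponentially large heights, it performs centroid-linkage clustering: the two closest atoms, at distance $L$, merge once $\varepsilon\log k$ exceeds $\frac{b-1}{b+1}L^2$. For fixed $\varepsilon$, general branching trees and unequal marginals, we show that vertices far from the leaves carry nearly Gaussian laws, which retain only the means of the data.

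## 1 Introduction

Wasserstein propagation extends probability measures from some vertices of a graph to the others, by minimizing a sum of squared Wasserstein distances over the edges (Solomon et al., 2014). On a tree, this is a multi-marginal transport problem, and its entropic regularization is a Schrödinger bridge (Haasler et al., 2021). Noble et al. (2023) formulated this bridge on $\mathbb R^d$ and gave a diffusion-based solver, later improved by Howard et al. (2025).

**Motivations and contributions.** Noble et al. (2023) observe that TreeSB penalizes the entropy of the marginal at each branch point. On a small star this is welcome, since it offsets the blur caused by regularization. A deep tree has many branch points between its root and its leaves. *What do these penalties add up to?* To our knowledge, this question has not been considered. We find three regimes.

1. At heights of order $1/\varepsilon$, the bridge removes Gaussian noise from the data (Proposition 1).
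2. For a finite mixture, it stops at the mixing measure, although the noise level is not a parameter of the problem. It then goes through the centroid-linkage dendrogram of that measure, at heights whose exponential rates we compute exactly (Theorem 2, our main result).
3. Farther from the leaves, only the means survive. This holds for irregular trees and unequal marginals (Proposition 3).

**Notation.** We write $\gamma_s$ for $\mathrm N(0,s\mathrm I_d)$ and for its density, with $\gamma_0=\delta_0$. Differential entropy is denoted by $\mathrm H$. A set $B$ is *within $x$ of* $B'$ if $\operatorname{dist}(y,B')\le x$ for all $y\in B$. Positive constants $c,C$ may change from line to line. They may depend on $b$, $d$ and the leaf marginal, but not on $\varepsilon$, the depth or the height.

## 2 Background and setting

**Tree Schrödinger bridge.** Let $\mathsf T$ be a finite tree with set of leaves $\mathsf S$ and edge weights $w_{v,v'}>0$. Set $T_{v,v'}=\varepsilon/(2w_{v,v'})$ and $Q(\mathrm dx)=\prod_{\{v,v'\}}\gamma_{T_{v,v'}}(x_v-x_{v'})\,\mathrm dx$. We study
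$$\pi^\star=\operatorname{argmin}\Big\{\int\log\frac{\mathrm d\pi}{\mathrm dQ}\,\mathrm d\pi\ :\ \pi_i=\mu_i\ \ \forall i\in\mathsf S\Big\}.\tag{TreeSB}$$
Up to an additive constant, this is the problem of Noble et al. (2023) with the reference measure started at a leaf.

**A0.** *Each $\mu_i$ has a positive density, finite entropy and a finite second moment.*

Under **A0**, the solution is unique and there are positive measurable functions $\phi_i$ such that
$$\pi^\star(\mathrm dx)=\prod_{i\in\mathsf S}\phi_i(x_i)\,Q(\mathrm dx).\tag{1}$$
This is Proposition 3 of Noble et al. (2023), whose hypotheses are checked in their Appendix D. We write $(X_v)_v\sim\pi^\star$.

**Regular trees.** The effect of depth is clearest when the leaves agree.

**A1.** *$\mathsf T$ is the complete $b$-ary tree of depth $n$, with $b\ge2$. All weights equal $1$ and all leaves have the same marginal $\mu$.*

Every edge then has time $T=\varepsilon/2$. By uniqueness, $\pi^\star$ is invariant under the automorphisms of $\mathsf T$, so the $\phi_i$ can be taken equal. We denote by $\pi^\star_{[k]}$ the marginal at height $k$, the leaves having height $0$.

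**Centroid linkage.** Let $\nu^0=\nu$ have finitely many atoms. To obtain $\nu^m$ from $\nu^{m-1}$, take the two closest atoms $p\delta_a+p'\delta_{a'}$ and replace them by one atom of mass $p+p'$ at $(pa+p'a')/(p+p')$. Set $L_m=|a-a'|$, and continue until one atom remains. The distances $L_m$ need not increase. For $r\in[0,\infty]$, let $\nu_{[r]}=\nu^m$, where $m\geq 0$ is the largest index such that $L_1,\dots,L_m<r$.

**A2.** *$\nu$ is finitely supported, and the closest pair is unique at each step.*

## 3 Marginals far from the leaves

In the first two results, $\varepsilon\to0$ and the integers $1\le k\le n$ may depend on $\varepsilon$ in any way. In particular, $k=n$ is allowed.

**Proposition 1.** *Assume **A1** with $\mu=\nu*\gamma_{\sigma^2}$, where $\sigma>0$ and $\nu$ has a finite second moment. If $\varepsilon k/2\to t\le\sigma^2$, then $\pi^\star_{[k]}\to\nu*\gamma_{\sigma^2-t}$ in $W_2$.*

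If $\nu$ is atomic, the backward heat flow ceases to exist at $t=\sigma^2$. Our main result describes the bridge beyond this singularity.

**Theorem 2.** *Assume **A1** and **A2** with $\mu=\nu*\gamma_{\sigma^2}$ and $\sigma>0$. Suppose that*
$$\frac{\varepsilon k}{2}\to t\in[0,\infty],\qquad \Big(\frac{b+1}{b-1}\,\varepsilon\log k\Big)^{1/2}\to r\in[0,\infty]\setminus\{L_1,L_2,\dots\}.$$
*Then*
$$\pi^\star_{[k]}\longrightarrow\nu_{[r]}*\gamma_{(\sigma^2-t)_+}\quad\text{in }W_2 .$$

For example, take $b=2$ and $\mu=\frac12\mathrm N(-1,\sigma^2)+\frac12\mathrm N(1,\sigma^2)$. The two bumps sharpen until height $2\sigma^2/\varepsilon$. The marginal then stays close to $\frac12(\delta_{-1}+\delta_1)$ until height $\exp((4/3+o(1))/\varepsilon)$. Above that height, it is close to $\delta_0$.

The final collapse needs no symmetry.

**Proposition 3.** *Assume **A0**. Root $\mathsf T$ at a vertex $o$ at graph distance $n\ge1$ from $\mathsf S$. Suppose that every interior vertex has at least two children and that $T\le T_{v,v'}\le\Lambda T$ on every edge. View $T_{v,v'}$ as a resistance. Let $\tau_o$ be the effective resistance between $o$ and $\mathsf S$, and let $m_o$ be the value at $o$ of the harmonic extension of the leaf means. Then, for any $K>0$,*
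$$W_2^2\big(\pi_o^\star,\mathrm N(m_o,\tau_o\mathrm I_d)\big)\le\frac{(1+2\Lambda)^4\,V e^{16K^2/T}}{n}+64\,V_K,$$
*where $V=\max_{i\in\mathsf S}\mathbb E|X_i-\mathbb EX_i|^2$ and $V_K=\max_{i\in\mathsf S}\mathbb E(|X_i-\mathbb EX_i|-K)_+^2$.*

For fixed $T$ and $\Lambda$, the distance thus vanishes as $n\to\infty$ whenever the centered marginals are uniformly square integrable. Theorem 2 shows that a depth exponential in $1/T$ can be necessary.

## 4 Theoretical properties of the bridge

The proofs of Proposition 1 and Theorem 2 start from a bound that holds for every leaf marginal.

**Proposition 4.** *Assume **A0** and **A1**. For every edge $\{v,v'\}$ and every $\xi\in\mathbb R^d$,*
$$\mathbb E\,e^{\langle\xi,X_v-X_{v'}\rangle}\le e^{T|\xi|^2/2}.$$
*Moreover, $W_2^2(\pi^\star_{[k]},\mu)\le8d\varepsilon k$.*

**Deconvolution.** Each level of the tree has $b$ times as many edges as the level above it. The optimizer therefore keeps the low edges almost Brownian, for as many levels as the constraint allows. This gives $\mu\approx\pi^\star_{[k]}*\gamma_{kT}$.

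**Clustering.** Above height $\sigma^2/T$, a subtree typically selects one atom. Changing the atom across an edge forces a displacement through the effective resistance between the leaves on the two sides of that edge. This resistance is about
$$R=\frac{b+1}{b-1}\,T .$$
A change over distance $L$ thus has probability about $e^{-L^2/2R}$ per level, which explains the threshold in Theorem 2.

The main difficulty is that the potential in (1) is not explicit. It may favor additional locations that carry almost no mass, and these could act as stepping stones between atoms. We prove upper and lower bounds on transition probabilities that match up to a factor $\exp(\log^C(1/T))$. They show that such locations would collect more mass than the leaf constraint permits before they could affect the atoms.

## 5 Application to Wasserstein propagation

Under **A1**, unregularized propagation puts $\mu$ at every vertex. We obtain an exact condition for TreeSB to recover this answer.

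**Corollary 5.** *Assume **A1** with $\mu$ as in Proposition 1. As $\varepsilon\to0$, we have $\pi^\star_{[k]}\to\mu$ in $W_2$ if and only if $\varepsilon k\to0$.*

The bias is thus governed by the product of regularization and height. It belongs to the objective (TreeSB), so a more accurate solver cannot remove it.

## 6 Related work

**Entropic bias.** Haasler et al. (2021) show that multi-marginal regularization diffuses less than pairwise regularization. For barycenters, blurring and shrinkage are studied by Janati et al. (2020) and Chizat (2023). Rigollet and Weed (2018) identify one entropic projection with maximum-likelihood deconvolution at a prescribed noise level. Small-$\varepsilon$ expansions, such as those of Nenna and Pegon (2023), keep the number of marginals fixed. These works do not address growing depth.

**Backward heat flow and slow merging.** Agarwal et al. (2024) reverse the heat flow from Gaussian data by iterating barycentric projections of two-marginal bridges. The closest analogue of Theorem 2 that we know concerns self-attention dynamics, where Bruno et al. (2025), building on Geshkovski et al. (2024), describe a heat phase followed by a pairing phase. They prove a consistency result for the heat phase while the density is smooth, and conjecture that the resulting atoms persist. They treat the pairing phase from atomic data, up to just before the first collision. Our model is different, and we do not settle their conjecture. For TreeSB, we prove convergence through the singular time and through all mergers.

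**Hierarchical models.** The measure (1) is a Gaussian free field on a tree with potentials at the leaves. Under **A1**, it is a borderline hierarchical model of the kind studied by Dyson (1971); see Biskup and Huang (2024) for periodic potentials. Easo et al. (2023) prove double-exponential growth of the susceptibility in borderline hierarchical models, a scale matched by the number $b^k$ of leaves at our thresholds. Here the marginal is prescribed instead of the potential, and we identify the constant in the exponent. The first inequality of Proposition 4 is a form of the Gaussian domination of Fröhlich et al. (1976). Finally, Yates et al. (2026) obtain Gaussian limits for belief propagation on trees when the messages are already nearly Gaussian. Proposition 3 uses Gaussian edges but needs no such assumption.

## 7 Discussion

Along its height, a single tree Schrödinger bridge contains the deconvolution of a Gaussian mixture and the dendrogram of its centers. These results describe the optimizer. They do not give a clustering algorithm, since the trees involved are far too large. Theorem 2 also leaves open the cases of ties, of unequal component covariances and of irregular trees.

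## Appendix organization

Appendix A integrates out the interior vertices and proves Proposition 3. Appendix B specializes to regular trees and proves Proposition 4. Appendix C proves Proposition 1, Corollary 5 and a concentration estimate just past the singular time. Appendix D proves Theorem 2.

## A Gaussian elimination and proof of Proposition 3

We work in the setting of Proposition 3. For a leaf, set $Y_v=X_v$ and $\tau_v=0$. For an interior vertex $v$ with children $u$, set
$$\kappa_u=\frac1{T_{v,u}+\tau_u},\qquad\frac1{\tau_v}=\sum_u\kappa_u,\qquad Y_v=\tau_v\sum_u\kappa_uY_u .$$
Next set $\kappa_o^*=0$. For a child $u$ of $v$, let $Y_u^*$ be the weighted average of $Y_v^*$ and of the $Y_{u'}$ over the siblings $u'$ of $u$, with weights $\kappa_v^*$ and $\kappa_{u'}$. Define $1/\kappa_u^*=T_{v,u}+(\kappa_v^*+\sum_{u'}\kappa_{u'})^{-1}$.

Thus $Y_v$ is a convex combination of the leaf variables $\omega$ below $v$, and $Y_v^*$ is a convex combination of the other leaf variables $\omega^*$. Complete squares in (1), one vertex at a time. For an interior vertex $v\ne o$, the law of $(\omega,X_v,\omega^*)$ is then proportional to
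$$e^{-|x-Y_v|^2/2\tau_v-\kappa_v^*|x-Y_v^*|^2/2}\,G_v(\mathrm d\omega)\,\mathrm dx\,G_v^*(\mathrm d\omega^*)$$
for some measures $G_v,G_v^*$. For every $v\neq o$, we normalize their product so that the law of the leaves is
$$e^{-|Y_v-Y_v^*|^2/2R_v}\,G_v(\mathrm d\omega)\,G_v^*(\mathrm d\omega^*),\qquad R_v=\tau_v+1/\kappa_v^*\ge T.\tag{2}$$
Given the leaves, $X_o\sim\mathrm N(Y_o,\tau_o\mathrm I_d)$. Also $\mathbb EY_o=m_o$.

For the rest of this appendix we center all variables, which preserves the form (2). Independently of $X$, draw a descending path $o=v_0,\dots,v_n$ that moves from $v$ to its child $u$ with probability $\tau_v\kappa_u$. Then $(Y_{v_i})_i$ is a martingale.

**Lemma 6.** $\sum_{i=1}^n\mathbb E|Y_{v_i}-Y_{v_i}^*|^2\le(1+2\Lambda)^4V$.

*Proof.* By induction, $\tau_v\le\Lambda T$. Hence $\kappa_u\in[1/(2\Lambda T),1/T]$, and clearly $\kappa_v^*\le1/T$. Let $\bar Y$ be the weighted average over the siblings of $u$. Then
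$$Y_v=pY_u+(1-p)\bar Y,\qquad Y_u^*=p^*Y_v^*+(1-p^*)\bar Y,$$
with $p,p^*\le2\Lambda/(1+2\Lambda)$. Therefore
$$|Y_u-Y_u^*|\le(1+2\Lambda)|Y_u-Y_v|+\tfrac{2\Lambda}{1+2\Lambda}|Y_v-Y_v^*|,$$
where the last term is absent if $v=o$. The expected squared increments of the martingale sum to at most $V$. Minkowski's inequality concludes the proof. ∎

*Proof of Proposition 3.* The squared distance is at most $\mathbb E|Y_o|^2$. Fix $v\ne o$, and let $(Y,Y^*)$ and $(\tilde Y,\tilde Y^*)$ be independent copies of $(Y_v,Y_v^*)$. Then $\mathbb E|Y_v|^2\le\mathbb E|Y-\tilde Y^*|^2$.

Let $M$ be the largest norm among the four variables. On $\{M\le2K\}$, exchanging $Y^*$ and $\tilde Y^*$ changes the density given by (2) by a factor at most $e^{16K^2/T}$. On $\{M>2K\}$, we have $|Y-\tilde Y^*|^2\le16(M-K)^2$. Convexity gives $\mathbb E(M-K)_+^2\le4V_K$. Hence
$$\mathbb E|Y_v|^2\le e^{16K^2/T}\,\mathbb E|Y_v-Y_v^*|^2+64V_K .$$
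Apply this at $v_i$, use $\mathbb E|Y_o|^2\le\mathbb E|Y_{v_i}|^2$, and average over $1\le i\le n$ with Lemma 6. ∎

## B Regular trees and proof of Proposition 4

From now on, assume **A0** and **A1**. Fix a path from the root to a leaf, and index the quantities of Appendix A along it by height. With $\tau=T/(b-1)$, we have $R=T+2\tau=(b+1)\tau$ and
$$\tau_k=\tau(1-b^{-k}),\qquad\tau_k+T=b\tau_{k+1},\qquad T+2\tau_k\le R_k\le4T.\tag{3}$$
The last bounds follow from $T+\tau_k\le1/\kappa_k^*\le3T$, which holds by downward induction.

Here $Y_k$ is the average of the $b^k$ leaves below the vertex. By symmetry, $(Y_n,\dots,Y_0)$ is a martingale with $Y_0\sim\mu$. In particular, the $|Y_k|^2$ are uniformly integrable. Lemma 6 gives
$$\sum_{k<n}\lambda_k\le C,\qquad\text{where }\lambda_k=\mathbb E|Y_k-Y_k^*|^2.\tag{4}$$

Let $Pf=\gamma_T*f$. Let $f_0$ be the leaf potential and, for $k\ge1$, let $f_k(x)=\int e^{-|x-Y_k|^2/2\tau_k}\mathrm dG_k$. Then $f_{k+1}=z_k(Pf_k)^b$ for constants $z_k$. The sequence $X_n,\dots,X_0$ is a Markov chain. Its initial density is proportional to $f_n$, and given $X_{k+1}=y$, the density of $X_k$ is $\gamma_T(x-y)f_k(x)/Pf_k(y)$.

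Let $\mathbb P_{N,y}$ be the law of the subtree of height $N$ given $X_N=y$. Under this law, the leaves have distribution $e^{-|y-Y_N|^2/2\tau_N}G_N/f_N(y)$. In the next two lemmas, either $\mathbb P=\pi^\star$, $N=n$ and $\Theta=1$, or $\mathbb P=\mathbb P_{N,y}$ and $\Theta=\sup f_N/f_N(y)$.

**Lemma 7.** *For $k\le N$ and $a\in\mathbb R^d$, we have $\Phi_k(a):=\mathbb E[f_k(X_k+a)/f_k(X_k)]\le\Theta$. Consequently,*
$$\mathbb Ee^{\langle\xi,X_k-X_{k+1}\rangle}\le\Theta e^{T|\xi|^2/2}\quad(k<N),\qquad\mathbb Ee^{\langle\xi,Y_k-X_k\rangle}\le\Theta e^{T|\xi|^2/2}.$$
*Under $\pi^\star$, we also have $\mathbb Ee^{\langle\xi,Y_k-Y_k^*\rangle}\le e^{2T|\xi|^2}$ for $k<n$.*

*Proof.* The bound at $k=N$ is immediate. For $k<N$, condition on $X_{k+1}$ and use Jensen's inequality:
$$\Phi_k(a)=\mathbb E\frac{Pf_k(X_{k+1}+a)}{Pf_k(X_{k+1})}\le\Phi_{k+1}(a)^{1/b}.$$
Since $\Theta\geq1$, the first claim follows by induction. Under $\pi^\star$, it reads
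$$\iint e^{-|Y_k-a-Y_k^*|^2/2R_k}\,\mathrm dG_k\,\mathrm dG_k^*\le1.\tag{5}$$
By completing squares, the three Laplace transforms equal $e^{s|\xi|^2/2}\Phi_k(s\xi)$, with $s=T$, $\tau_k$ and $R_k$ respectively. ∎

*Proof of Proposition 4.* The first claim is part of Lemma 7. That lemma also gives $\mathbb E|X_k-Y_k|^2\le dT$ and $\mathbb E|Y_k-Y_{k+1}|^2\le9dT$. By the martingale property,
$$\mathbb E|Y_k-Y_{k'}|^2\le9dT|k-k'|.\tag{6}$$
Hence $\mathbb E|X_k-X_0|^2\le16dTk=8d\varepsilon k$. ∎

By (5), $G_k(Y_k\in B)$ is bounded over all balls $B$ of radius $\sqrt T$ when $k<n$, and $G_n$ is finite. So $f_k$ is bounded for $k\ge1$. **We normalize $G_k$ so that $\sup f_k=1$.**

**Lemma 8.** *Let $1\le k<N$, and let $B$ be a ball of radius $\sqrt T$.*

1. *We have $G_k(Y_k\in B)\le C$, $G_k^*(Y_k^*\in B)\le C$ and $1\le z_k\le C$.*
2. *We have $G_{k+1}\le Ce^{-\Sigma/2\tau}G_k^{\otimes b}$, where $\Sigma=\frac1b\sum_u|Y_u-Y_{k+1}|^2$ and $u$ ranges over the children.*
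3. *The density of $X_k$ is $f_kw_k$, with $w_k\le C\Theta T^{-d/2}$. If $k+1<N$, the density of $(X_k,X_{k+1})$ is at most $Cf_k(x)\gamma_T(x-y)f_{k+1}(y)^{1-1/b}w_{k+1}(y)$.*

*Proof.* The bound on $G_k$ follows from $f_k\le1$ and $\tau_k\ge T/b$. Since $\sup f_k=1$, some ball $B_0$ of radius $\sqrt T$ has $G_k(Y_k\in B_0)\ge c$. Then $Pf_k\ge c$ on $B_0$, which bounds $z_k=(\sup Pf_k)^{-b}$. Translating $B_0$ onto $B$ in (5) bounds $G_k^*$.

The second claim follows by expanding $(Pf_k)^b$, using $\sum_u|x-Y_u|^2=b|x-Y_{k+1}|^2+b\Sigma$ and $\tau_{k+1}\le\tau$.

For the third, set $\psi(\mathrm dy)=\mathbb P(X_{k+1}\in\mathrm dy)/Pf_k(y)$. The pair has law $f_k(x)\gamma_T(x-y)\,\mathrm dx\,\psi(\mathrm dy)$, so $w_k=\gamma_T*\psi$. Lemma 7 gives $\int Pf_k(y+a)\psi(\mathrm dy)\le\Theta$ for all $a$. Hence $\psi(B)\le C\Theta$, which bounds $w_k$. Finally, $Pf_k\ge cf_{k+1}^{1/b}$. ∎

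## C Proofs for the backward heat flow

Let $\mu=\nu*\gamma_{\sigma^2}$. We assume that $T$ is small, and set $\ell=\log(1/T)$ and $m=\lceil T^{-1/4}\rceil$.

**Comparison with a Gaussian bridge.** Let $c_k$ be the expected relative entropy of the law of $X_{k-1}$ given $X_k$, with respect to $\mathrm N(X_k,T\mathrm I_d)$. By the chain rule, the value of (TreeSB) is
$$-\mathrm H(\pi^\star_{[n]})+\sum_{k=1}^nb^{n-k+1}c_k .$$

For a real number $k_\star\ge0$, let $\Gamma$ be the probability measure proportional to $\prod_{i\in\mathsf S}\exp(-|x_i|^2/(2Tb^{k_\star}))\,Q$. Under $\Gamma$, the variables $Y_n$ and $Y_k-Y_{k+1}$ are independent Gaussians. Adding their variances shows that each coordinate of a leaf has variance
$$Tb^{k_\star-n}+T\sum_{k=0}^{n-1}\Big(\frac1{1-b^{-k-1}}+\frac{b^{k+1-k_\star}}{b-1}\Big)^{-1}=T\big(b^{k_\star-n}+\min(k_\star,n)+O(1)\big).$$
Choose $k_\star$ so that this equals $\sigma^2$. Then $b^{k_\star-n}\le C/T$ and $k_\star\ge\min(n,\sigma^2/T)-C$. If $\liminf nT>\sigma^2$, then $k_\star=\sigma^2/T+O(1)$.

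The messages $f_k$ of $\Gamma$ are proportional to $e^{-|x|^2/2\theta_k}$, with $\theta_k=\tau_k+Tb^{k_\star-k}$. Its kernel from height $k$ to height $k-1$ is $\mathrm N(\eta_kx,\eta_kT\mathrm I_d)$, where $\eta_k=1-T/(b\theta_k)\ge1/(b+1)$. Since $1-\eta_k\le\min(1,b^{k-k_\star})$, its edge costs satisfy
$$c_k^\Gamma\le CT^{-1}\min(1,b^{2(k-k_\star)}).$$

Translate all coordinates of $\Gamma$ by one random vector with law $\nu$. The resulting measure is feasible for (TreeSB), and by convexity it costs no more than $\Gamma$. Both root entropies lie in $[-C\ell,C]$. Therefore
$$\sum_{k=1}^nb^{k_\star-k}(c_k-c_k^\Gamma)\le C\ell\,b^{k_\star-n}.\tag{7}$$
In particular, $\sum_kb^{k_\star-k}c_k\le C\ell/T$. Now $\sum_{h\le k}c_h$ is the relative entropy of $(X_k,\dots,X_0)$ with respect to the Gaussian random walk started from $\pi^\star_{[k]}$. Pinsker's inequality gives
$$\|\mu-\pi^\star_{[k]}*\gamma_{kT}\|_{\mathrm{TV}}\le b^{-m/3}\qquad\text{for }0\le k\le\min(n,k_\star-m).\tag{8}$$
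The same holds for $\Gamma$, with $\gamma_{\sigma^2}$ in place of $\mu$.

*Proof of Proposition 1.* Let $k'=(\lfloor\min(k,k_\star)\rfloor-m)_+$, so that $k'T\to t$. Taking characteristic functions in (8), which is trivial if $k'=0$, shows that $\pi^\star_{[k']}\to\nu*\gamma_{\sigma^2-t}$ weakly. By (6) and Lemma 7, $X_k-X_{k'}\to0$ in $L^2$. Uniform integrability upgrades the convergence to $W_2$. ∎

*Proof of Corollary 5.* Sufficiency follows from Proposition 4. Conversely, suppose that $kT\ge t$ along a subsequence, for some $t\in(0,\sigma^2]$. The total variance of $Y_h$ is non-increasing in $h$. Proposition 1 at height $\lfloor t/T\rfloor$ then gives $\limsup\operatorname{Var}(\pi^\star_{[k]})\le\operatorname{Var}(\mu)-dt$. ∎

Theorem 2 requires much stronger concentration just above $k_\star$.

**Lemma 9.** *Suppose that $\nu$ is finitely supported and $\liminf nT>\sigma^2$. There is a height $k_0$ such that $k_0T\to\sigma^2$ and*
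$$\mathbb E\operatorname{dist}(Y_{k_0},\operatorname{supp}\nu)^2\le\exp(-cT^{-1/10}).$$

*Proof.* Let $k_\pm=\lfloor k_\star\rfloor\pm m$, and let $a$ be the atom of $\nu$ nearest to $X_{k_+}$. For $k\le k_+$, set $\tilde X_k=X_k-a$ and $M_k=\mathbb E|\tilde X_k|^2$. Set also $M_k^\Gamma=\mathbb E_\Gamma|X_k|^2$. In this proof, *negligible* means at most $\exp(-cT^{-1/8})$.

**Step 1: $|M_{k_-}-M_{k_-}^\Gamma|$ is negligible.** Let $s=\sigma^2-k_-T\in(0,2mT]$. By (8), the characteristic functions of $X_{k_-}$ and $\nu*\gamma_s$ differ by at most $2\min(1,b^{-m/3}e^{\sigma^2|\xi|^2/2})$.

Let $X'$ be $X_{k_-}$ plus an independent $\mathrm N(0,T^{1/8}\mathrm I_d)$ variable. Fourier inversion, split at $|\xi|^2=cm$, shows that the densities of $X'$ and $\nu*\gamma_{s+T^{1/8}}$ differ by a negligible amount in the supremum norm. Both laws have uniformly sub-Gaussian tails, by convexity and Lemma 7. Their total variation distance is therefore negligible too.

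Hence we can couple so that, outside an event of negligible probability, $X'=a'+\mathcal N$ with $a'\sim\nu$ and $\mathcal N\sim\gamma_{s+T^{1/8}}$. By Lemma 7 and Hölder's inequality, $X_{k_+}-X_{k_-}$ is sub-Gaussian with variance proxy $4m^2T\le CT^{1/2}$. So $a'=a$ outside an event of negligible probability. Fourth moments are bounded, and thus $\mathbb E|X'-a|^2-\mathbb E|\mathcal N|^2=M_{k_-}-ds$ is negligible in absolute value. The same argument applies to $\Gamma$.

**Step 2: the kernels are nearly Gaussian.** Let $\mathcal F_k=\sigma(X_k,\dots,X_n)$. For $k\le k_+$, let $\Delta_k$ be the expected relative entropy of the law of $\tilde X_{k-1}$ given $\mathcal F_k$, with respect to $\mathrm N(\eta_k\tilde X_k,\eta_kT\mathrm I_d)$. Then
$$c_k=\Delta_k-\frac d2\log\eta_k-\frac{M_{k-1}}{2\theta_{k-1}}+\frac{M_k}{2b\theta_k}.$$
The same identity holds for $\Gamma$, with $\Delta_k=0$. Set $B_k=b^{k_\star-k-1}(M_k-M_k^\Gamma)/(2\theta_k)$. Summing over $k_-<k\le k_+$ gives
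$$\sum b^{k_\star-k}\Delta_k=\sum b^{k_\star-k}(c_k-c_k^\Gamma)+B_{k_-}-B_{k_+}.$$
The sum on the right is at most $Cb^{-m}/T$, by (7), the bound on $c_k^\Gamma$ and $c_k\ge0$. Moreover, $-B_{k_+}\le Cb^{-m}/T$ and $|B_{k_-}|\le|M_{k_-}-M_{k_-}^\Gamma|/T$. The left-hand side is therefore negligible.

**Step 3: concentration.** Let $N_k=\mathbb E[Y_k\mid\mathcal F_k]-a$. We have $\mathbb E[X_{k-1}\mid\mathcal F_k]=X_k+\frac Tb\nabla\log f_k(X_k)$, so
$$\mathbb E[\tilde X_{k-1}\mid\mathcal F_k]-\eta_k\tilde X_k=\frac T{b\tau_k}N_k+\Big(\frac T{b\theta_k}-\frac T{b\tau_k}\Big)\tilde X_k .$$
The left-hand side has second moment at most $2T\Delta_k$, by the Gaussian transport-entropy inequality. Hence $\mathbb E|N_k|^2\le C\Delta_k+Cb^{2(k_\star-k)}$.

Put $m'=\lceil T^{-1/10}\rceil$ and $k_0=\lfloor k_\star\rfloor+2m'$. Step 2 gives $\mathbb E|N_k|^2\le Cb^{-2m'}$ for $k_0-m'\le k\le k_0$. The $b$ child subtrees are independent and identically distributed given $\mathcal F_k$, so
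$$\mathbb E|Y_k-a|^2=(1-1/b)\,\mathbb E|N_k|^2+\mathbb E|Y_{k-1}-a|^2/b .$$
Iterating $m'$ times yields $\mathbb E|Y_{k_0}-a|^2\le Cb^{-m'}$. ∎

## D Proof of Theorem 2

We work along a sequence $T\to0$, and all estimates are uniform in the height. We write $x\lesssim y$ if $x\le e^{\ell^C}y$. For $0<\alpha<1$, set
$$\rho_\alpha=T^{(1-\alpha)/2},\qquad e_\alpha=\exp(-T^{-\alpha})=\exp(-\rho_\alpha^2/T).$$
A quantity is *$\alpha$-small* if it is at most $\exp(-T^{-\alpha+o(1)})$, and *$\alpha$-large* if it is at least $\exp(-T^{-\alpha+o(1)})$. An event is $\alpha$-small if its probability is. Smallness is preserved by $\lesssim$ and by fixed positive powers. If $\alpha<\beta$, a $\beta$-small quantity divided by an $\alpha$-large one is $\beta$-small.

Let $\mathcal K$ be the convex hull of $\operatorname{supp}\nu$, and let $D=2\operatorname{diam}\mathcal K+1$. Let $\mathcal B$ be the set of points within $3D+2$ of $\mathcal K$. Finally, set $j=\lceil3\ell/\log b\rceil$, so that $b^{-j}\le T^3$.

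### D.1 Active sets

Tile $\mathbb R^d$ by cubes of diameter $T$. A cube $\Box$ is *active at height $k$* if
$$G_k(Y_k\in\Box)\ge\delta:=T^{C_0},$$
where $C_0>d$ is a large constant fixed in the next proof. Let $Z_k$ be the union of the active cubes, and let $\bar d_k=\min(D,\operatorname{dist}(\cdot,Z_k))$.

If $\Box$ is active and $y\in\Box$, then $f_k(y)\ge\delta/2$. Moreover, as laws of the leaves,
$$\mathbb Q_\Box:=G_k(\,\cdot\mid Y_k\in\Box)\le(2/\delta)\,\mathbb P_{k,y}.\tag{9}$$

**Lemma 10.** *Let $k\ge1$, and let all heights below be at most $n$.*

1. *$Z_{k+1}$ is within $\ell\sqrt T$ of $Z_k$.*
2. *For $j\le i\le3j$, we have $f_{k+i}\lesssim e^{-\bar d_k^2/2\tau}$.*
3. *Consider $\pi^\star$ with $N=n$, or $\mathbb P_{N,y}$ with $y\in Z_N$, and suppose that $N\ge k+3j$. The densities of $X_{k+j}$ and $X_{k+j+1}$ are $\lesssim e^{-(1+1/b)\bar d_k^2/2\tau}$. Their joint density at $(x,x')$ is*
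$$\lesssim\exp\Big(-\frac{\bar d_k(x)^2}{2\tau}-\frac{|x-x'|^2}{2T}-\frac{\bar d_k(x')^2}{2\tau}\Big).$$

*Proof.* (1) If $y\in Z_{k+1}$, then $c\sqrt\delta\le Pf_k(y)\le\int e^{-|y-Y_k|^2/4T}\mathrm dG_k$. Inactive cubes contribute at most $C\delta T^{-d/2}$ to this integral. Points farther than $\ell\sqrt T$ from $y$ contribute at most $Ce^{-\ell^2/8}$. Both terms are $o(\sqrt\delta)$, so an active cube comes within $\ell\sqrt T$ of $y$.

(2) We bound $f_{k+i}(x)$, translating coordinates so that $x=0$. Call a descendant $w$ at height $k$ *bad* if $Y_w\notin Z_k$, and let $M=\lceil T^{-2}\rceil$.

*Configurations with at least $M$ bad descendants.* Given a set $F$ of descendants, restrict the integral defining $f_{k+i}$ to the event that all of $F$ is bad. Call the result $f_{k+i}^F$. These functions satisfy $f_{h+1}^F=z_h\prod_uPf_h^{F_u}$, where $F_u$ is the part of $F$ in the subtree of the child $u$. At height $k$, a restricted function is at most $C\delta T^{-d/2}$, while $f_h^\emptyset\le1$ at every height. By induction,
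$$f_{k+i}^F\le(C^{i+1}\delta T^{-d/2})^{|F|}.$$
There are at most $b^{iM}$ sets $F$ of size $M$. Choose $C_0$ so that $(Cb)^{3j+1}\delta T^{-d/2}\le1/e$. The total contribution is then at most $e^{-M}\le e^{-D^2/2\tau}$.

*The remaining configurations.* Write $Y=Y_{k+i}$, and let $U$ be the average of $|Y_w-Y|^2$ over the $b^i$ descendants. Then $|Y|^2+U$ is the average of $|Y_w|^2$, which is at least $(1-2T)\bar d_k(0)^2$. The contribution is therefore at most $Ce^{-\bar d_k(0)^2/2\tau}J_i(T)$, where
$$J_i(s)=\int\exp\Big(\frac{(1-T)U-s|Y|^2}{2\tau}\Big)\mathrm dG_{k+i},\qquad0<s\le T .$$
With $\Sigma$ as in Lemma 8, we have $U=\Sigma+\frac1b\sum_uU_u$ and $|Y|^2+\Sigma=\frac1b\sum_u|Y_u|^2$. Hence
$$(1-T)U-s|Y|^2-\Sigma\le\frac1b\sum_u\big((1-T)U_u-s|Y_u|^2\big).$$
Lemma 8 and Hölder's inequality now give
$$J_i(s)\le CJ_{i-1}(s/2)\Big(\int e^{-s|Y|^2/(4(b-1)\tau)}\mathrm dG_{k+i-1}\Big)^{b-1}\le Cs^{-d(b-1)/2}J_{i-1}(s/2).$$
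Since $J_0(s)\le Cs^{-d/2}$, we obtain $J_i(T)\le e^{C\ell^2}$.

(3) The function $\bar d_k$ is $1$-Lipschitz and $\tau+T=b\tau$. Thus
$$\frac{\bar d_k(x')^2}{\tau}+\frac{|x-x'|^2}{T}\ge\frac{\bar d_k(x)^2}{b\tau}.$$
Splitting the convolution at $|x-x'|=D$ gives, for $\theta\in[0,1]$,
$$P\big(e^{-\theta\bar d_k^2/2\tau}\big)\le CT^{-d/2}e^{-\theta\bar d_k^2/2b\tau}.$$
By Lemma 8, $w_{k+3j-1}\lesssim1$ and $w_h\le CP(f_{h+1}^{1-1/b}w_{h+1})$. By (2), a bound $w_{h+1}\lesssim e^{-\theta\bar d_k^2/2b\tau}$ thus implies the same bound for $w_h$, with $1-\theta$ divided by $b$. After at least $j$ such steps, $1-\theta\le T^3$. There are $O(\ell)$ steps, so the accumulated factor is $\lesssim1$. Hence $w_h\lesssim e^{-\bar d_k^2/2b\tau}$ for $h\in\{k+j,k+j+1\}$. Insert this and (2) into Lemma 8(3). ∎

### D.2 Upper bounds on transitions

A pair $(\mathbb P,k)$ is *admissible* if either $\mathbb P=\pi^\star$ and $k\le n-3j$, or $\mathbb P=\mathbb P_{k,y}$ with $y\in Z_k$. For such a pair, any $1\le h\le k$ and any $\alpha$,
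$$\mathbb P\big(Y_h\in\mathcal B,\ \operatorname{dist}(Y_h,Z_h)>\rho_\alpha/20\big)\ \text{ is $\alpha$-small.}\tag{10}$$
Indeed, by Lemma 7, all variables $X$ and $Y$ in a window of $3j+1$ heights are within $\rho_\alpha/40$ of each other, outside an $\alpha$-small event. If $h+3j\le N$, apply Lemma 10(3). Otherwise $\mathbb P=\mathbb P_{k,y}$, and $X_k=y$ is within $3j\ell\sqrt T$ of $Z_h$ by Lemma 10(1).

A *strand* is a sequence of sets $B_h\subset Z_h$, all within $2$ of $\mathcal K$, such that $B_{h+1}$ consists of the points of $Z_{h+1}$ within $\ell\sqrt T$ of $B_h$. Its *gaps* and *indicators* are
$$g_h=\min\big(D,\operatorname{dist}(B_h,Z_h\setminus B_h)\big),\qquad\chi_h(x)=\mathbf 1\{\operatorname{dist}(x,B_h)<g_h/2\}.$$
Its *leakage* from $k'$ to $k$ is $\sum_{k'\le h<k}e^{-g_h^2/2R}$.

**Lemma 11.** *Let $(\mathbb P,k)$ be admissible, and let $(B_h)_{k'\le h\le k}$ be a strand with $k'\geq1$ and gaps at least $\rho_\alpha/2$. Then, up to an additive $\alpha$-small term,*
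$$\mathbb P\big(\chi_k(Y_k)\ne\chi_{k'}(Y_{k'})\big)\lesssim\sum_{k'\le h<k}e^{-g_h^2/2R}.$$

*Proof.* Let $k'\le h\le h'\le\min(k,h+3j)$. Combine (10) at $h'$, the window estimate above and Lemma 10(1). Outside an $\alpha$-small event, we get $\chi_{h'}(Y_{h'})=\chi_h(Y_h)$, and this value equals $\chi_h(X_{h+j})$ if $h+j\le N$.

This settles the case $k-k'\le3j$. Otherwise, use it for $(h,h')=(k',k')$ and $(k-3j,k)$. It remains to prove that, for $k'\le h<k-3j$,
$$\mathbb P\big(\chi_h(X)\ne\chi_{h+1}(X')\big)\lesssim e^{-g_h^2/2R},\qquad\text{where }X=X_{h+j},\ X'=X_{h+j+1}.$$

On this event, one of $X,X'$ is within $D+2$ of $\mathcal K$. By Lemma 10(3), we may discard the part where $|X-X'|>D$, so both points lie in $\mathcal B$. Next,
$$\frac{0.48^2\,(1+1/b)}{\tau}=\frac{0.48^2\,(b+1)^2}{bR}\ge\frac1R .$$
The marginal bounds of Lemma 10(3) therefore let us assume that $X$ and $X'$ are within $0.48g_h$ of $Z_h$, and that $X'$ is within $0.48g_h$ of $Z_{h+1}$.

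Since $g_{h+1}\ge g_h-2\ell\sqrt T$, the last condition implies $\chi_{h+1}(X')=\chi_h(X')$. So $\chi_h(X)\ne\chi_h(X')$, and one point is nearest to $B_h$ while the other is nearest to $Z_h\setminus B_h$. Consequently,
$$\bar d_h(X)+|X-X'|+\bar d_h(X')\ge g_h .$$
By the Cauchy–Schwarz inequality and $R=\tau+T+\tau$, the joint density is $\lesssim e^{-g_h^2/2R}$ on this set. Integrate over $\mathcal B^2$. ∎

### D.3 One merger

Lower bounds on transitions come from (2) and (3). Let $\sigma^2/2T\le k<n$. Let $F$ be a set of configurations $\omega$, and $\Omega$ a set of configurations $\omega^*$. If $|Y_k-Y_k^*|\le x\le3D$ on $F\times\Omega$, then
$$\pi^\star(F\times\Omega)\ge\tfrac12e^{-x^2/2R}\,G_k(F)\,G_k^*(\Omega).\tag{11}$$
In addition, Lemma 8(1) gives
$$\pi^\star(F)\le CG_k(F),\qquad\pi^\star(\Omega)\le CG_k^*(\Omega).\tag{12}$$

**Definition 12.** Let $\nu'=\sum_{i=1}^qp_i\delta_{a_i}$ have distinct atoms in $\mathcal K$. A height $k_0\in[\sigma^2/2T,\,n-3j]$ is *resolved around $\nu'$* if $Y_{k_0}\to\nu'$ in law and the active cubes can be split into classes $Z^0,\dots,Z^q$ such that, for some fixed $0<\alpha<\beta<1$:

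- for $i\ge1$, $Z^i$ is nonempty, has diameter at most $\rho_\alpha$, and is within $o(1)$ of $a_i$;
- with $A=Z^1\cup\dots\cup Z^q$, the gap $g=\min(D,\operatorname{dist}(A,Z^0))$ is at least $\rho_\beta$;
- $\pi^\star(\operatorname{dist}(Y_{k_0},A)\ge g/2)$ is $\beta$-small.

The class $Z^0$ holds the additional locations mentioned in Section 4. It may be empty or unbounded.

**Lemma 13.** *Let $k_0$ be resolved around $\nu'$. Suppose that $\{a_1,a_2\}$ is the unique closest pair of $\nu'$, and let $L=|a_1-a_2|$. Let $k_0\le\bar k\le n-3j$, with $(2R\log\bar k)^{1/2}\to r$.*

1. *If $r<L$, then $Y_{\bar k}\to\nu'$ in law.*
2. *If $r>L$ and $k_0\le\bar k/2$, then some height $k_1\le k_0+e^{(L^2+o(1))/2R}$ is resolved around the measure obtained by merging $a_1$ and $a_2$ at their centroid.*

*Proof.* We may assume that $k_0<n-3j$. Fix $\alpha<\beta_1<\beta_2<\beta_3<\beta_4<\beta$. Let $L'>L$ be the second smallest distance between atoms, with $L'=\infty$ if $q=2$. Set $\zeta=\min(1,(L'-L)/5)$.

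Propagate the classes upward, giving each cube of $Z_{k+1}$ the class of a nearest cube of $Z_k$. Define $A_k$ and $g_k$ as in Definition 12, and let $s_k=\operatorname{dist}(Z_k^1,Z_k^2)$. Let $k_1$ be the first height $k\ge k_0$ that equals
$$k_{\max}=\min\big(n-3j,\ k_0+\lceil e^{D^2/4R}\rceil\big)$$
or at which one of the following conditions fails:

- **(a)** $\operatorname{diam}Z_k^i\le3\rho_\alpha$ for all $i\ge1$;
- **(b)** $\sum_{h=k_0}^ke^{-g_h^2/2R}\le e_{\beta_4}$;
- **(c)** $Z_k^1\cup Z_k^2$ is within $\zeta$ of the segment $[a_1,a_2]$, and $Z_k^i$ is within $\zeta$ of $a_i$ for $i\ge3$;
- **(d)** $s_k\ge\rho_{\beta_4}$;
- **(e)** the *mass* $\pi^\star(\operatorname{dist}(Y_k,Z_k^i)\le\rho_{\beta_2})$ is at least $e_{\beta_1}$ for all $i\ge1$.

All five hold at $k_0$, where the masses tend to $p_i$ by (10). We will show that only (d), or (e) with $i\le2$, can fail at $k_1$.

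For $z,z'\in[a_1,a_2]$ and $i\ge3$,
$$|z-a_i|\ge L'-\min(|z-a_1|,|z-a_2|)\ge L'-L+|z-z'|.$$
By (c), for $k<k_1$ we therefore have
$$\operatorname{dist}(Z_k^i,Z_k^{i'})\ge s_k+\zeta\quad\text{for distinct }i,i'\ge1\text{ with }\{i,i'\}\ne\{1,2\}.\tag{13}$$
Together with (b) and (d), this shows that all classes are $\rho_{\beta_4}$-separated before $k_1$. Hence every union of classes with positive indices is a strand up to $k_1$, with gaps at least $\rho_{\beta_4}/2$. In Steps 1 to 3, we take $k_0\le k<k_1$ unless stated otherwise.

**Step 1: consequences of the lower bound.** Among the vertices $w$ of height $k_0$ below the vertex of height $k$, let $S_k$ be the proportion with $\operatorname{dist}(Y_w,A_{k_0})\ge g_{k_0}/2$. Let $S_k'$ be the same proportion for a fixed sibling. By symmetry, $(S_k)$ is a martingale as $k$ decreases. Hence
$$\sum_k\mathbb E(S_k-S_k')^2\le4\,\mathbb ES_{k_0},\quad\text{which is $\beta$-small.}\tag{14}$$
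For $i\ge1$, let
$$\Omega_k^i=\{\operatorname{dist}(Y_k^*,Z_k^i)\le2\rho_{\beta_2},\ S_k'\le1/4\}.$$
By (e), Lemma 7, Markov's inequality and (12), we have $G_k^*(\Omega_k^i)\ge ce_{\beta_1}$. We apply (11) to this set in three ways.

First, let $\Box$ be a cube of $Z_k^i$. Under $\pi^\star$, the law of $\omega$ dominates a $\beta_2$-large multiple of $\mathbb Q_\Box$. Thus, for $h\le k$,
$$\mathbb E_{\mathbb Q_\Box}(1+|Y_h|^2)\ \text{ is at most the inverse of a $\beta_2$-large quantity.}\tag{15}$$

Second, call $k$ *calm* if $\lambda_k\le e_{\beta_3}$. By (4), at most $C/e_{\beta_3}$ heights are not calm. For $\Box\subset Z_k^i$, (11) bounds $\lambda_k$ from below by a $\beta_2$-large multiple of $G_k^*(\Omega_k^i\cap\{\operatorname{dist}(Y_k^*,\Box)>T\})$. So at a calm height,
$$G_k^*\big(\Omega_k^i\cap\{\operatorname{dist}(Y_k^*,\Box)>T\}\big)=o\big(G_k^*(\Omega_k^i)\big).\tag{16}$$
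Applying this to two cubes shows that $\operatorname{diam}Z_k^i\le4T$ at calm heights.

Third, use $\Omega_k^1$ and a cube of $Z_k^2$. This gives $\lambda_k\ge e^{-s_k^2/2R-o(1/T)}$. By (4),
$$\sum_{k_0\le k<k_1}e^{-s_k^2/2R}\le e^{o(1/T)}.\tag{17}$$

**Step 2: the class $Z^0$ stays away.** Let $\Box'$ be a cube of $Z_k^0$. Apply (9) and Lemma 11 to the strand $(A_h)$, whose leakage is controlled by (b). We find that $\mathbb E_{\mathbb Q_{\Box'}}(1-S_k)$ is $\beta_4$-small. The set $F=\{Y_k\in\Box',\ S_k\ge1/2\}$ therefore has $G_k(F)\ge\delta/2$.

If $g_k<D$, choose $\Box'\subset Z_k^0$ and $\Box\subset Z_k^i$ at distance $g_k$, with $i\geq1$. On $F\times\Omega_k^i$, we have $S_k-S_k'\ge1/4$ and $|Y_k-Y_k^*|\le\sqrt2\,g_k$. At a calm height, (16) lets us restrict further to $|Y_k-Y_k^*|\le g_k+3T$. Hence (11) gives
$$\mathbb E(S_k-S_k')^2\ge c\,\delta\,e_{\beta_1}\times\begin{cases}e^{-g_k^2/2R}&\text{if $k$ is calm,}\\ e^{-g_k^2/R}&\text{otherwise.}\end{cases}$$

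By (14), the sum of $e^{-g_k^2/2R}$ over calm heights with $g_k<D$ is $\beta$-small. Each remaining term with $g_k<D$ is $\beta$-small, and there are at most $C/e_{\beta_3}$ of them. The terms with $g_k=D$ sum to at most $2e^{-D^2/4R}$. Since $g_{k_1}\ge g_{k_1-1}/2$, we conclude that
$$\sum_{k=k_0}^{k_1}e^{-g_k^2/2R}\ \text{ is $\beta$-small.}$$

In particular, (b) holds at $k_1$. Lemma 11 under $\pi^\star$ now gives, for every fixed $\beta'<\beta$ and all $k_0\le k\le k_1$,
$$g_k\ge\rho_{\beta'},\qquad\pi^\star(\operatorname{dist}(Y_k,A_k)\ge g_k/2)\ \text{ is $\beta'$-small.}\tag{18}$$
Combining this with (10), we get
$$\pi^\star(\operatorname{dist}(Y_k,A_k)>\rho_{\beta_2})\ \text{ is $\beta_2$-small.}\tag{19}$$

**Step 3: classes stay in their convex hulls.** Let $(B_h)$ be a union of classes with positive indices, whose leakage from some $k'\in[k_0,k]$ to $k$ is $\beta_4$-small. We claim that
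$$B_k\ \text{ is within }2\rho_{\alpha/2}\text{ of the convex hull of }B_{k'}.\tag{20}$$

Let $\Box\subset B_k$, and work under $\mathbb Q_\Box$. By (9) and Lemma 11, the event $\{\chi_{k'}(Y_{k'})=0\}$ is $\beta_4$-small. By (15) and the Cauchy–Schwarz inequality, so is its contribution to $\mathbb E\operatorname{dist}(Y_{k'},B_{k'})$. On the complementary event this distance is at most $D$, and by (9) and (10) it exceeds $\rho_{\alpha/2}$ with $\alpha/2$-small probability. Hence
$$\mathbb E\operatorname{dist}(Y_{k'},B_{k'})\le\rho_{\alpha/2}+o(T).$$
By symmetry, $\mathbb EY_{k'}=\mathbb EY_k$, and this point lies in the closure of $\Box$. Jensen's inequality proves (20).

Apply (20) to a single class, with $k'$ the last calm height in $[k_0,k]$, or $k'=k_0$ if there is none. The leakage has at most $C/e_{\beta_3}$ terms, each of them $\beta_4$-small. We get $\operatorname{diam}Z_k^i\le2\rho_\alpha$. By Lemma 10(1), (a) holds at $k_1$.

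Next consider the strands $Z^1\cup Z^2$ and $Z^i$ for $i\ge3$. By (b), (13) and (17), their leakage from $k_0$ to $k_1$ is at most $e_{\beta_4}+e^{-\zeta^2/2R+o(1/T)}$. By (20) and Lemma 10(1), condition (c) holds up to and including $k_1$, with $o(1)$ in place of $\zeta$. By Lemma 11 and (19), the masses of these strands are $p_1+p_2+o(1)$ and $p_i+o(1)$ throughout $[k_0,k_1]$.

Consequently, either $k_1=k_{\max}$, or (d) fails at $k_1$, or (e) fails at $k_1$ for exactly one index $i\in\{1,2\}$.

**Step 4: the case $r<L$.** Here $\bar k\le k_{\max}$. Fix $L''\in(r,L)$. Let $k_2$ be the first height at which $s_k<L''$ or $k=\min(k_1,\bar k)$.

Since $\bar k\,e^{-L''^2/2R}\le e^{-c/T}$, the strands $Z^1$ and $Z^2$ have $\beta_4$-small leakage up to $k_2$. As in Step 3, at height $k_2$ they are within $o(1)$ of $a_1$ and $a_2$, with masses $p_1+o(1)$ and $p_2+o(1)$. Thus $s_{k_2}\to L$, and all five conditions hold at $k_2$. This forces $k_2=\bar k$, and so $Y_{\bar k}\to\nu'$.

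**Step 5: the case $r>L$.** By Step 3, $s_k\le L+o(1)$ for $k<k_1$. Then (17) gives $k_1-k_0\le e^{(L^2+o(1))/2R}$. In particular, $k_1<k_{\max}$.

If (d) fails at $k_1$, join $Z^1$ and $Z^2$ into one class, whose diameter is at most $2\rho_{\beta_4}$. By (18), the diameter, gap and probability bounds of Definition 12 hold with any two exponents $\beta_4<\alpha'<\beta'<\beta$.

Otherwise (d) holds and (e) fails, say for $i=2$. Move $Z^2$ into $Z^0$. The new gap is at least $\rho_{\beta_4}/2$. By (19) and the failure of (e), the probability that $Y_{k_1}$ is farther than $\rho_{\beta_2}$ from the remaining classes with positive indices is $\beta_1$-small. The bounds of Definition 12 hold with exponents $(\alpha+\beta_1)/2<\beta_1$.

In both cases, one class with vanishing diameter and mass $p_1+p_2+o(1)$ has replaced $Z^1$ and $Z^2$. The other classes keep their limiting positions and masses. Since $\mathbb EY_{k_1}=\mathbb EY_{k_0}$ and these variables are uniformly integrable, the new class converges to $(p_1a_1+p_2a_2)/(p_1+p_2)$. ∎

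### D.4 Conclusion

*Proof of Theorem 2.* If $t\le\sigma^2$, then $r=0$ and Proposition 1 applies. Assume that $t>\sigma^2$, and set $\bar k=\min(k,n-3j)$. By (6) and Lemma 7, $X_k-Y_{\bar k}\to0$ in $L^2$. By uniform integrability, it suffices to show that $Y_{\bar k}\to\nu_{[r]}$ in law. Note that $2R=\frac{b+1}{b-1}\varepsilon$, so $(2R\log\bar k)^{1/2}\to r$.

We first check that the height $k_0$ of Lemma 9 is resolved around $\nu$, with $\alpha=1/12$ and $\beta=1/11$. Proposition 1 gives $Y_{k_0}\to\nu$. Let $Z^i$ consist of the active cubes that meet the ball of radius $T$ around the atom $a_i$, and put all other active cubes in $Z^0$. By Lemma 9 and (12), each $Z^i$ with $i\geq1$ is nonempty.

Suppose that a cube of $Z^0$ came within $2\rho_\beta$ of some $a_i$. By Lemma 7, the event $\{|Y_{k_0}^*-a_i|\le\rho_\beta\}$ has probability bounded below. By (11) and (12), $Y_{k_0}$ would then lie in that cube with $\beta$-large probability. This contradicts Lemma 9, because $\beta<1/10$. The gap is therefore at least $\rho_\beta$. The probability bound of Definition 12 follows from Lemma 9 and Markov's inequality.

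Now let $\nu_{[r]}=\nu^m$, and apply Lemma 13(2) $m$ times. Each height produced is at most $\exp((\max_{i\le m}L_i^2+o(1))/2R)$, which is $o(\bar k)$. We obtain a height below $\bar k$ that is resolved around $\nu^m$.

If $\nu^m$ has at least two atoms, then $r<L_{m+1}$ and Lemma 13(1) gives $Y_{\bar k}\to\nu^m$. If $\nu^m$ has one atom, the same conclusion holds because $Y_h$ has constant mean and non-increasing variance in $h$. ∎
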